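# What one unit can learn about a plug-and-play DC microgrid: generic identifiability from a single port

Claude

*Autonomous unpublished manuscript*

**Technical Report, January 2027**

## Abstract

Line-independent Plug-and-Play (PnP) control lets a Distributed Generation Unit (DGU) join a DC microGrid (mG) without the other owners handing over their models. We ask how much of this information the DGU can recover from the admittance at its own terminals. We assume resistive lines, current loads, exact data and generic parameters. A radial mG is then disclosed completely: an explicit algorithm returns its graph, all line resistances and the closed-loop matrix of every DGU. A meshed mG is determined up to finitely many alternatives with the same numbers of DGUs and lines, provided its graph satisfies Laman's sparsity count after deleting at most one line. This is the largest class of graphs whose connected parts are all identifiable from each of their DGUs. An mG with $N$ DGUs and more than $2N-2$ lines is not identifiable, and this bound is sharp. The proofs combine weak-coupling limits, a lemma on polynomials and an induction on graphs.

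## 1 Introduction

DC mGs connect converter-interfaced sources and loads through power lines. When the sources have different owners, it matters what each owner must reveal to the others.

Tucci, Riverso and Ferrari-Trecate [1] designed primary voltage controllers that depend neither on the lines nor on the other DGUs. They name privacy as one benefit, since a plug-in calls for no exchange of models. Explicit inequalities for the gains were given in [2, 3]. The protocol indeed transmits no model. However, the newcomer is electrically connected to everybody else, and it can probe the mG by varying its own voltage reference. Can it compute the models that it was never sent?

Results on network identification use much more instrumentation. Van Waarde, Tesi and Camlibel [4] assume known node dynamics, and their conditions for heterogeneous networks use the outputs of all nodes. For identical scalar nodes and unconstrained couplings, they prove that all nodes must be measured or all excited. Kivits and Van den Hof [5] identify unknown diffusively coupled dynamics from a single excitation, with all nodes measured. Grid estimation from nodal phasors has been related to graph rigidity in [6]. Local probing is used in [7] to obtain an equivalent model of the grid.

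The closest single-port results concern series-parallel networks of known structure. Identifiability is characterized for two kinds of elements in [8, 9], and [9] leaves the case of three kinds open. An mG has resistive, inductive and capacitive elements, and a meshed one is not series-parallel.

In this paper one node is excited and measured, while the graph, the lines and all other DGUs are unknown. For the model of [1], with generic parameters and exact data, we prove the following.

- If, after deleting at most one line, any $m\ge2$ DGUs span at most $2m-3$ lines, only finitely many mGs with the same numbers of DGUs and lines match the data. With more than $2N-2$ lines, a continuum does (Theorem 1).
- A radial mG can be reconstructed uniquely and explicitly (Theorem 2).
- The above sparsity condition is necessary if identifiability is required from every DGU of every connected part of the mG (Theorem 3).

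The count $2m-3$ comes from planar rigidity [10], and so does the idea of an induction that removes nodes of degree two or three. Testing a linearized inverse problem on products of solutions is also standard, see e.g. [11]. The main new step is Proposition 4, which shows how the information at the port grows when a DGU is added.

Section 2 introduces the model. Section 3 contains the identifiability analysis, the algorithm and the study of PnP operations. Examples are given in Section 4.

**Notation.** $\Pi_m$ is the space of real polynomials of degree at most $m$, and $\mathbf 1$ is the vector of ones. Graphs are simple and undirected. A real vector is *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every vector is generic.

## 2 DC microgrid model

### 2.1 DGU electrical model

Consider $N=n+1\ge2$ DGUs, numbered $0,\dots,n$, on a connected graph $G$ with edge set $\mathcal E$. Line $ij$ has conductance $g_{ij}=1/R_{ij}>0$. With the controller of [1], DGU $i$ obeys

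$$
\begin{aligned}
C_i\dot V_i&=I_{ti}-I_{Li}-\textstyle\sum_j g_{ij}(V_i-V_j),\\
L_{ti}\dot I_{ti}&=(k_{1,i}-1)V_i+(k_{2,i}-R_{ti})I_{ti}+k_{3,i}v_i,\\
\dot v_i&=V_{ref,i}-V_i .
\end{aligned}\tag{1}
$$

Define

$$
p_i=\frac{R_{ti}-k_{2,i}}{L_{ti}},\qquad b_i=\frac{k_{3,i}}{R_{ti}-k_{2,i}},\qquad c_i=\frac{1-k_{1,i}}{L_{ti}}-b_i .
$$

The gain inequalities of [2, 3] say exactly that $b_i,c_i,p_i>0$, which we assume. The local closed-loop matrix and the admittance of the DGU are

$$
F_i=\begin{bmatrix}0&1/C_i&0\\-(b_i+c_i)&-p_i&b_ip_i\\-1&0&0\end{bmatrix},\qquad
Y_i(s)=C_is+\frac{b_i}{s}+\frac{c_i}{s+p_i}=\frac{\chi_i(s)}{d_i(s)},\tag{2}
$$

where $d_i=s(s+p_i)$ and $\chi_i=C_i\det(sI-F_i)$ are coprime.

**Remark 1.** By the *model* of DGU $i$ we mean $F_i$, or equivalently $(C_i,b_i,c_i,p_i)$. Nothing more is visible from outside, since any filter $(R_{ti},L_{ti})$ produces the same $F_i$ with suitable gains.

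### 2.2 The mG seen from one DGU

DGU 0 is the *observer*. All load currents and all other references are constant, and we consider deviations from equilibrium. The transfer functions $h_i$ from $V_0$ to $V_i$ satisfy

$$
h_0=1,\qquad Y_ih_i+\sum_j g_{ij}(h_i-h_j)=0,\quad i=1,\dots,n. \tag{3}
$$

The admittance that the observer sees is

$$
W=\sum_j g_{0j}(1-h_j)=\sum_{i=1}^nY_ih_i^2+\sum_{ij\in\mathcal E}g_{ij}(h_i-h_j)^2 . \tag{4}
$$

The transfer function from $V_{ref,0}$ to $V_0$ is $b_0p_0/\big(d_0(Y_0+W)\big)$, so $W$ can be obtained from local experiments. The following assumptions hold throughout.

**Assumption 1.** The observer knows $W$ exactly.

**Assumption 2.** The vector $\theta\in\mathbb R_{>0}^{4n+|\mathcal E|}$ of the true mG, which collects the conductances and the models of DGUs $1,\dots,n$, is generic.

## 3 Identification of the mG from a single port

### 3.1 Structure of the sensitivities

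Let $\mathcal L$ be the weighted Laplacian of $G$ without row and column 0, and set $M=\mathrm{diag}(Y_i)+\mathcal L$. The matrix $M\,\mathrm{diag}(d_i)$ is polynomial. Its determinant $D$ has degree $3n$, and $D(0)=\prod_i b_ip_i\neq0$. Put $P_i=Dh_i$. For $i\ne0$, Cramer's rule shows that $P_i$ is a polynomial divisible by $d_i$.

Each $Y_i$ has simple poles at $0$ and $\infty$. Expanding $M^{-1}$ around the diagonal of $M$ shows that $h_i$ vanishes at both points to order exactly $\mathrm{dist}(0,i)$. Indeed, the leading coefficients are sums of positive terms over shortest paths.

By (3), the last expression in (4) is stationary in $h_1,\dots,h_n$. The partial derivatives of $W$ with respect to $\theta$ are therefore, up to nonzero constants,

$$
sh_i^2,\quad \frac{h_i^2}{s},\quad \frac{h_i^2}{s+p_i},\quad \frac{h_i^2}{(s+p_i)^2}\quad(i\ne0),\qquad (h_i-h_j)^2\quad(ij\in\mathcal E). \tag{5}
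$$

Let $\mathcal T$ be their real span, and let $\mathcal T^+$ be the span of $\mathcal T$ and the constant $1$. Both lie in

$$
\mathcal U=\{\varphi\in\Pi_{6n}/D^2:\ \varphi(0)=\varphi(\infty)\},\qquad \dim\mathcal U=6n. \tag{6}
$$

Write $r(G)$ and $r^+(G)$ for the generic dimensions of $\mathcal T$ and $\mathcal T^+$. We call $G$ *identifiable* from node 0 if $r(G)=4n+|\mathcal E|$.

A rational function of $\theta$ over $\mathbb Q$ that is nonzero somewhere is nonzero at every generic point. Hence we may verify such conditions at special parameters, including zero conductances. In particular, any limit of the family (5) gives lower bounds on $r(G)$ and $r^+(G)$.

**Gluing.** Let $G=G_1\cup G_2$, where the connected graphs $G_1\ni0$ and $G_2$ share only the node $u$. Regard $u$ as the observer of $G_2$. Multiply by $\varepsilon$ the conductances of $G_2$ and the parameters $(C,b,c)$ of its $n_2$ other nodes. Then $G_2$ acts as a shunt $\varepsilon W_2$ at $u$. With $Z=(M_1^{-1})_{uu}$, or $Z=0$ if $u=0$, the formulas for a rank-one update give

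$$
W=W_1+\frac{\varepsilon\,(h_u^{(1)})^2\,W_2}{1+\varepsilon ZW_2},\qquad D=\varepsilon^{n_2}D_1D_2(1+\varepsilon ZW_2). \tag{7}
$$

Moreover, $h_j=h_uh_j^{(2)}$ on $G_2$, and $h_j\to h_j^{(1)}$ on $G_1$ as $\varepsilon\to0$.

We may also *rescale time* in $G_2$, replacing each $Y_j(s)$ by $Y_j(s/\tau)$ with $\tau>0$. This preserves the form (2) and the dimensions of $\mathcal T_2$ and $\mathcal T_2^+$. It can move the roots of $D_2$ off any finite set.

**Proposition 1.**

1. $h_i^2-1\in\mathcal T$ for every $i$.
2. $W$ has $3n$ distinct poles.
3. The functions $h_0,\dots,h_n$ are linearly independent. If $f$ is a vector of three of them, then $\det[f(s),f(-s),\mathbf 1]\not\equiv0$.

*Proof.* Multiplying (3) by $2h_i$ gives

$$
\sum_jg_{ij}(h_i^2-h_j^2)=-2Y_ih_i^2-\sum_jg_{ij}(h_i-h_j)^2\in\mathcal T .
$$

Since $\mathcal L$ is invertible, item 1 follows.

For the other items we may assume that $G$ is a tree. For a single line, $W=g-g^2d/(\chi+gd)$ is in lowest terms. The denominator ranges over an open set of cubics, so generically it has three distinct roots. Now glue leaves one at a time. Rescale time so that the poles of the new leaf avoid the earlier poles and the zeros of $h_u$. By (7), for small $\varepsilon$ the integral of $W$ on a small circle around each old or new pole is nonzero. This proves item 2.

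As the gluing parameters tend to zero, $h_j$ tends to the product of the functions $z_i=g_i/(g_i+Y_i)$ along the path from 0 to $j$. Here $g_i$ is the conductance between $i$ and its parent. After suitable time rescalings, each product has a pole that the earlier ones lack. This proves independence.

Finally, let $f=(h_u,h_v,h_w)$ in this limit, with $u$ added last among the three. The determinant equals $h_u(s)\big(h_v(-s)-h_w(-s)\big)$ plus terms not containing $h_u(s)$. The poles of $z_u$ lie in the open left half-plane, so they are not poles of $z_u(-s)$. After a suitable rescaling of $z_u$, they are poles of the first term only. ∎

The next result explains the meaning of $r(G)$.

**Proposition 2.** If $G$ is not identifiable, $\theta$ lies on a manifold of dimension $4n+|\mathcal E|-r(G)$ on which $W$ is constant. If $G$ is identifiable, the mGs with the same $W$, on arbitrary graphs, have these properties:

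1. All have at least $N$ DGUs.
2. Those with $N$ DGUs have at least $|\mathcal E|$ lines.
3. Those with $N$ DGUs and $|\mathcal E|$ lines are generic and finite in number.

*Proof.* Let $\Phi_G(\theta)$ collect the coefficients of $W$, written with a monic denominator of degree $3n$. This map is rational over $\mathbb Q$. By Proposition 1 the fraction is reduced, so $d\Phi_G$ and $dW$ have the same kernel. Thus $d\Phi_G$ has rank $r(G)$ near $\theta$, and the constant rank theorem gives the first claim.

By the Jacobian criterion, the field $\mathbb K=\mathbb Q(\Phi_G(\theta))$ has transcendence degree $r(G)$. Let $G$ be identifiable and let $(G',\theta')$ produce $W$. It needs at least $N$ DGUs to have $3n$ poles. If it has exactly $N$, then $\Phi_{G'}(\theta')=\Phi_G(\theta)$, so $\mathbb K\subseteq\mathbb Q(\theta')$. Hence $\theta'$ has at least $4n+|\mathcal E|$ entries.

In case of equality, $\theta'$ is generic and algebraic over $\mathbb K$. For each of the finitely many graphs $G'$, such vectors form a countable semialgebraic set, which is finite. ∎

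### 3.2 Conditions for identifiability of the mG

Call a graph *sparse* if each subgraph with $m\ge2$ nodes has at most $2m-3$ edges. Call it *nearly sparse* if it becomes sparse after deleting at most one edge. We show that nearly sparse graphs are identifiable by removing one node at a time. The first step is to rule out common zeros at the neighbors of the removed node.

**Proposition 3.** Let $G$ be 2-connected, let $x\neq0$, and let $K$ be the set of neighbors of $x$. The polynomials $P_k$, $k\in K$, of the generic mG on $G-x$ have no common nonzero root.

*Proof.* All quantities refer to $G-x$. Let $y_i$ be the diagonal entries of $M$. By Cramer's rule,

$$
P_k=\Big(\prod_id_i\Big)Q_k,\qquad Q_k=\sum_{\pi}g_\pi\det M[\pi^c].
$$

Here $\pi$ runs over the paths from 0 to $k$, $g_\pi$ is the product of the conductances on $\pi$, and $M[\pi^c]$ is the principal submatrix on the nodes outside $\pi$. For $k=0$ the only path is the trivial one.

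Since $G$ is 2-connected, every node lies on some path from 0 to a node of $K$. Also, every node other than 0 is avoided by some such path.

We first show that the $Q_k$ have no common factor as polynomials in the indeterminates $y_i,g_{ij}$. Give $y_i$ the multidegree $2\mathbf e_i$ and $g_{ij}$ the multidegree $\mathbf e_i+\mathbf e_j$, where the $\mathbf e_i$ are unit vectors. Each $Q_k$ is homogeneous, so a common factor $\Psi$ is homogeneous, of multidegree $w$ say.

Fix a path $\pi$ from 0 to $k\in K$ and set all conductances off $\pi$ to zero. Then $Q_k$ becomes the monomial $g_\pi\prod_{i\notin\pi}y_i$, and $\Psi$ becomes a divisor of it. Hence $w_i$ is even for $i\notin\pi$. Varying $\pi$, we find that $w_i$ is even for all $i\neq0$.

A nonempty set of edges of a path has at least two nodes of odd degree. So the divisor contains no conductance, and $w$ vanishes on $\pi$. Varying $\pi$ again gives $w=0$, so $\Psi$ is constant.

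Now suppose that the $P_k$ share a nonzero root for generic $\theta$. By Gauss's lemma, they share an irreducible factor in $\mathbb Q[\theta,s]$ other than $s$. Once the $d_i$ are inverted, replacing each $C_i$ by $y_i$ is a change of variables. So the factor becomes a unit, and it must be some $s+p_i$. However,

$$
P_k(-p_i)=-c_ip_i\Big(\prod_{j\ne i}d_j\Big)\frac{\partial Q_k}{\partial y_i}\bigg|_{s=-p_i},
$$

which is nonzero when some path from 0 to $k$ avoids $i$. Such a $k\in K$ exists, a contradiction. ∎

We also need the following lemma, proved in Appendix B.

**Lemma 1.** Let $\hat f=(\hat f_1,\hat f_2,\hat f_3)$ consist of linearly independent real polynomials with no common root and maximum degree $m$. Then the polynomials

$$
\hat f_k(s)\,\frac{\det[\hat f(\lambda_1),\hat f(\lambda_2),\hat f(s)]}{(s-\lambda_1)(s-\lambda_2)},\qquad k=1,2,3,\quad\lambda_1,\lambda_2\in\mathbb R,
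$$

span $\Pi_{2m-2}$.

A new DGU adds three poles, hence six numbers, to the data. If it has three lines, it adds seven unknowns. The next result shows that the seventh can be read from its effect on the old poles and residues, unless these were already fully used.

**Proposition 4.** Let $G$ be 2-connected, let $x\ne0$ have degree 2 or 3, and let $\rho$ stand for either $r$ or $r^+$. Then $\rho(G)\ge\rho(G-x)+6$. If $x$ has degree 3 and $\rho(G-x)<6(n-1)$, then $\rho(G)\ge\rho(G-x)+7$.

*Proof.* The symbols $h_j,P_j,D,\mathcal U$ refer to the generic mG on $G-x$. Let $\mathcal V$ be its space $\mathcal T$ or $\mathcal T^+$, according to $\rho$. Let $K$ be the set of neighbors of $x$, and let $f=(h_k)_{k\in K}$.

*Step 1: a weakly connected DGU.* Choose $a_k>0$ with $\sum_{k\in K}a_k=1$, and put $T=\sum_ka_kh_k$. Choose distinct negative numbers $\lambda_1,\lambda_2,-p$ that are neither roots of $D$ nor zeros of $T$, and such that $f(\lambda_1)$ and $f(\lambda_2)$ are independent. By Proposition 1, such choices form a nonempty open set. Define

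$$
q=(s-\lambda_1)(s-\lambda_2),\qquad\alpha=-\frac1{\lambda_1+\lambda_2},\qquad\beta=\alpha\lambda_1\lambda_2 .
$$

Connect $x$ with $g_{xk}=\varepsilon a_k$ and $Y_x=\varepsilon(\alpha s+\beta/s)+\varepsilon^2/(s+p)$. As $\varepsilon\to0$, the transfer functions of the old nodes tend to the $h_j$, and that of $x$ tends to

$$
\psi=\frac{T}{1+\alpha s+\beta/s}=-(\lambda_1+\lambda_2)\frac{sT}{q}.
$$

So $\rho(G)\geq\dim\mathcal V^*$, where $\mathcal V^*$ is spanned by $\mathcal V$ and

$$
s\psi^2,\quad\frac{\psi^2}s,\quad\frac{\psi^2}{s+p},\quad\frac{\psi^2}{(s+p)^2},\quad(\psi-h_k)^2\quad(k\in K).
$$

We have $h_k^2-1\in\mathcal V$ and

$$
\sum_ka_k(\psi-h_k)^2+2(\alpha s+\beta/s)\psi^2=\sum_ka_kh_k^2-\psi^2 .
$$

Therefore $\psi^2-1\in\mathcal V^*$, and then $\psi h_k-1\in\mathcal V^*$ for each $k\in K$.

*Step 2: six new directions.* Map each element of $\mathcal V^*$ to its principal parts at $-p,\lambda_1,\lambda_2$. This map has rank 6, for three reasons:

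- $\psi^2/(s+p)$ and $\psi^2/(s+p)^2$ have independent principal parts at $-p$, where the other generators are regular.
- $s\psi^2$ and $\psi^2/s$ have independent double-pole coefficients at $\lambda_1,\lambda_2$, since $\lambda_1^2\ne\lambda_2^2$.
- The functions $\psi h_k-1$ have at most simple poles at $\lambda_1,\lambda_2$, and their residues span $\mathbb R^2$.

The kernel contains $\mathcal V$, which proves the first claim.

*Step 3: the seventh direction.* Let $|K|=3$ and $\eta=f(\lambda_1)\times f(\lambda_2)$. Since $\eta^Tf$ vanishes at $\lambda_1$ and $\lambda_2$, the kernel also contains

$$
\varphi=\psi\,\eta^Tf-\eta^T\mathbf 1\in\mathcal U .
$$

It suffices to find one choice of $(a,\lambda_1,\lambda_2)$ with $\varphi\notin\mathcal V$. Suppose there is none. By hypothesis $\mathcal V\ne\mathcal U$, so some nonzero linear functional $\Lambda$ on $\mathcal U$ vanishes on $\mathcal V$. Then

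$$
(\lambda_1+\lambda_2)\,\Lambda\!\left(\frac{sT\,\eta^Tf}{q}\right)=-\det[f(\lambda_1),f(\lambda_2),\mathbf 1]\;\Lambda(1). \tag{8}
$$

Both sides are affine in $a$. They are polynomial in $(\lambda_1,\lambda_2)$ after multiplication by $D(\lambda_1)D(\lambda_2)$. Hence (8) holds for $T=h_k$, $k\in K$, and for all real $\lambda_1,\lambda_2$ that are not roots of $D$.

Taking $\lambda_2=-\lambda_1$ and using Proposition 1, we get $\Lambda(1)=0$. Consequently $\Lambda(sh_k\,\eta^Tf/q)=0$ identically.

Let $\delta$ be the distance from 0 to $K$ in $G-x$. By Propositions 1 and 3, the polynomials $\hat f_k=P_k/s^\delta$ satisfy the hypotheses of Lemma 1 with $m=3(n-1)-2\delta$. So $\Lambda$ vanishes on $s^{2\delta+1}\Pi_{2m-2}/D^2$. These are exactly the elements of $\mathcal U$ that vanish to order greater than $2\delta$ at both $0$ and $\infty$.

It remains to treat the lower orders. We have $\Lambda(h_i^2)=\Lambda(1)=0$. Together with (5), this shows that $\Lambda$ vanishes on

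$$
\frac{h_i^2\,\Pi_4}{s(s+p_i)^2},\qquad i\neq0. \tag{9}
$$

If $i$ is at distance $j$ from 0, the elements of (9) vanish to order at least $2j-1$ at $0$ and $\infty$. Their terms of orders $2j-1$ and $2j$ at both points can be assigned freely, through the two lowest and the two highest coefficients of the quartic.

Given any element of $\mathcal U$, subtract a constant, and then elements of (9) for $j=1,\dots,\delta$. The remainder vanishes to order greater than $2\delta$ at both points. Thus $\Lambda=0$, a contradiction. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, with any DGU as the observer.

1. If $G$ is nearly sparse, it is identifiable. Hence only finitely many mGs with at most $N$ DGUs and at most $|\mathcal E|$ lines, on any graph, have admittance $W$.
2. If $|\mathcal E|>2N-2$, then $\theta$ lies on a manifold of dimension at least $|\mathcal E|-(2N-2)$ on which $W$ is constant.

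*Proof.* Item 2 follows from $r(G)\le6n$ and Proposition 2. For item 1, we prove by induction on $n$ that

$$
r(G)=4n+|\mathcal E|\ \text{ if $G$ is nearly sparse},\qquad r^+(G)=4n+|\mathcal E|+1\ \text{ if $G$ is sparse}. \tag{10}
$$

Only the lower bounds need proof. Note that the second equality implies $1\notin\mathcal T$. For $n=1$, the space $\mathcal T^+$ contains $1$ and the five-dimensional space (9), so (10) holds.

Suppose that $G$ has a cut node $u$. Write $G=G_1\cup G_2$ as in the gluing construction, with both parts smaller than $G$. Rescale time so that the roots of $D_2$ avoid the roots of $D_1$ and the zeros of $h_u=h_u^{(1)}$. As $\varepsilon\to0$, the limits of (5) span $\mathcal T_1+h_u^2\mathcal T_2$.

If $\varphi\in\mathcal T_2$ and $h_u^2\varphi\in\mathcal T_1^+$, then $\varphi$ has no poles and is constant. At least one of $G_1,G_2$ is sparse.

- If $G_2$ is sparse, then $1\notin\mathcal T_2$, so $\mathcal T_1^+\cap h_u^2\mathcal T_2=\{0\}$.
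- If $G_1$ is sparse, then $h_u^2\notin\mathcal T_1$ by Proposition 1, so $\mathcal T_1\cap h_u^2\mathcal T_2=\{0\}$.

The dimensions add, and (10) follows.

Suppose instead that $G$ is 2-connected. The degrees sum to at most $4n$ and each is at least 2. So some $x\ne0$ has degree 2 or 3, and the induction hypothesis applies to $G-x$. For degree 2, Proposition 4 gives (10).

For degree 3, the bound $|\mathcal E|\le2n$ yields $r(G-x)=4(n-1)+|\mathcal E|-3\le6n-7$. If $G$ is sparse, then $|\mathcal E|\le 2n-1$ and likewise $r^+(G-x)\le6n-7$. So the second part of Proposition 4 applies and gives (10). ∎

### 3.3 Reconstruction of radial mGs

Let $G$ be a tree. For $j\ne0$, let $j^-$ be the parent of $j$ and let $g_j$ be the conductance of the line between them. Sums over $k$ run over the children of the node under consideration. By (3) and (4), the functions $H_j=g_jh_j/h_{j^-}$ satisfy

$$
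W=\sum_{k}(g_k-H_k),\qquad \frac{g_j^2}{H_j}=Y_j+g_j+\sum_{k}(g_k-H_k). \tag{11}
$$

To invert this recursion, one must decide which poles belong to which branch. The integrators make this possible.

The *weight* of a simple pole $\lambda\neq0$ of a rational function is its residue divided by $\lambda$. A set of such poles is *balanced* if its weights sum to zero. Integral action gives $H_j(0)=0$, and also $H_j(\infty)=0$. By the residue theorem for $H_j/s$, the set of all poles of $H_j$ is balanced.

**Lemma 2.** In each identity of (11), the functions $H_k$ have disjoint sets of simple poles. In the second identity these sets do not contain $-p_j$. They are exactly the minimal nonempty balanced sets of poles of the left-hand side.

*Proof.* By Proposition 1, applied to a single branch, $H_k$ has three simple poles for each DGU in the branch. Disjointness follows by rescaling time. The remaining claim is that finitely many sums of weights are nonzero. Their product is symmetric in the poles of each $H_k$, hence rational in $\theta$ over $\mathbb Q$. So special parameters suffice.

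We first show that no nonempty proper subset of the poles of any $H_j$ is balanced. Multiply all admittances in the branches below $j$ by $\varepsilon$, and put $y=Y_j+g_j$. Then $H_j$ has three poles near the zeros of $y$. Their weights tend to three nonzero numbers with sum zero. There is also one pole near each pole $\mu$ of the unscaled sum $\sum_kH_k$. Its weight is

$$
\varepsilon g_j^2w_\mu/y(\mu)^2+O(\varepsilon^2),
$$

where $w_\mu\neq0$ is the weight of $\mu$.

For small $\varepsilon$, a subset containing one or two of the first three poles is not balanced. For any other subset we may assume, by taking complements, that it contains none of them. Its leading weight is then proportional to a nonempty sum $\sum_\mu w_\mu/y(\mu)^2$. The $y(\mu)$ are affine functions of $(g_j,C_j)$ with distinct complex zero sets. So this sum is nonzero for almost all $(g_j,C_j)$.

Now, in either identity of (11), multiply the admittances of branch $k$ by a separate factor $t_k$. The total weight of a set of poles is a linear form in the $t_k$ and, in the second identity, $c_j$. By the above, this form vanishes identically only if the set is a union of complete pole sets of functions $H_k$. ∎

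**Algorithm 1** (Reconstruction of a radial mG)

**Input:** $W$. **Output:** the tree, the conductances and the DGU models.

(A) Split the poles of $W(\infty)-W$ into minimal nonempty balanced sets. Each set defines a child $j$ of the observer, and the sum of its partial fractions is called $\hat H_j$. For each new node $j$, expand

$$
\frac1{\hat H_j}=\hat C_js+\frac{\hat b_j}s+e_j+\frac{\hat c_j}{s+p_j}-\sum_k\hat H_k .
$$

The minimal nonempty balanced sets define the children $k$ and the functions $\hat H_k$. The nonzero pole left over is $-p_j$.

(B) From the leaves to the observer, compute $\gamma_j=1/(e_j-\sum_k\gamma_k)$.

(C) Set $\sigma_0=1$. From the observer to the leaves, compute

$$
g_j=\frac{\gamma_j}{\sigma_{j^-}},\qquad\sigma_j=\frac1{\gamma_jg_j},\qquad(C_j,b_j,c_j)=\frac{(\hat C_j,\hat b_j,\hat c_j)}{\sigma_j}.
$$

**Theorem 2.** Let Assumptions 1 and 2 hold and let $G$ be a tree. Up to the numbering of DGUs $1,\dots,n$, Algorithm 1 returns $G$, all $R_{ij}$ and all $F_i$, $i\ne0$. No other radial mG with at most $N$ DGUs has the same $W$. Neither does any other generic mG, whatever its size and graph.

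*Proof.* From the true parameters, define $\sigma_0=1$, $\sigma_j=1/(\sigma_{j^-}g_j^2)$ and $\gamma_j=\sigma_{j^-}g_j$. By Lemma 2 and induction on the depth, Step A finds the true children of each node, with

$$
\hat H_j=\sigma_{j^-}H_j,\qquad \frac1{\hat H_j}=\sigma_j\Big(Y_j+g_j+\sum_k(g_k-H_k)\Big).
$$

The constant term is $e_j=1/\gamma_j+\sum_k\gamma_k$. This justifies Steps B and C.

By Theorem 1 and Proposition 2, a radial competitor with at most $N$ DGUs is generic. A generic competitor has exactly $N$ DGUs, by Proposition 1. If its graph $G'$ had a cycle, it would contain a connected spanning subgraph with exactly one cycle. That subgraph is sparse, so $r(G')\ge5n+1$. This is impossible, because the coefficients of $W$ have transcendence degree $5n$.

In both cases the competitor is generic and radial. It therefore equals the output of Algorithm 1. ∎

### 3.4 PnP operations

**Plugging-in operation.** Theorems 1 and 2 describe what a newcomer can learn about the others. The newcomer can be exposed too, however dense the mG is.

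**Proposition 5.** Let a DGU $x$ join an arbitrary connected mG through one line, with all parameters generic. Let $W$ and $W'$ be the observer's admittances before and after, with denominators $D$ and $D'$. Then the eigenvalues of $F_x$ are exactly the roots of odd multiplicity of the polynomial $(W'-W)DD'$.

*Proof.* Let the line have conductance $g$ and end at $u$. Apply (7) with $\varepsilon=1$, $D_2=\chi_x+gd_x$ and $W_2=g\chi_x/D_2$. This gives

$$
(W'-W)DD'=g\,\chi_x\,P_u^2 .
$$

The generic cubic $\chi_x$ has simple roots. By Proposition 1, $D$ and $D'$ are known to the observer up to constant factors. ∎

**Unplugging operation.** Removing DGUs or lines preserves near sparsity. No larger class of identifiable graphs is closed under these operations.

**Theorem 3.** A connected graph is nearly sparse if and only if each of its connected subgraphs with at least two nodes is identifiable from each of its nodes.

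*Proof.* One direction is Theorem 1. For the other, call a graph *heavy* if it has $m\ge2$ nodes and at least $2m-2$ edges. A minimal heavy graph is connected and has exactly $2m-2$ edges.

Suppose that $G$ is not nearly sparse. Take a minimal heavy subgraph $G_1$, an edge $e$ of $G_1$, and a minimal heavy subgraph $G_2$ of $G-e$.

If $G_1$ and $G_2$ share $t\ge2$ nodes, their intersection is a proper subgraph of $G_1$, so it has at most $2t-3$ edges. Their union, with $m$ nodes, then has at least $2m-1$ edges. By Theorem 1 it is not identifiable.

Otherwise, join $G_1$ to $G_2$ by a shortest path, possibly trivial. Put the observer at its end in $G_1$ and call the other end $u$. Let $B$ be the union of the path and $G_2$. The family (5) of $G_1\cup B$ consists of the families of $G_1$ and of $B$. Suppose that it is independent.

By counting dimensions in (6), the functions of $G_1$ span $\mathcal U_1$, which contains $1$. Likewise, those of $G_2$ span $h_u^2\,\mathcal U_2$, which contains $h_u^2$. By Proposition 1, the span of the functions of $B$ then contains $1$ as well. This contradicts independence. ∎

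**Remark 2.** For one fixed graph and observer, near sparsity is not necessary. Take a ring of seven DGUs containing the observer, and add five DGUs, each joined to the same three DGUs of the ring. This graph contains $K_{3,5}$, so it is not nearly sparse. Five applications of Proposition 4 show that it is identifiable.

## 4 Examples

### Common topologies

Trees, rings, outerplanar graphs and triangle-free planar graphs, such as square grids, are sparse. Connected graphs of maximum degree 3 are sparse too, except $K_4$, which is nearly sparse.

This covers the six-DGU, seven-line mG simulated in [1]. With generic parameters and current loads, the admittance seen by the newly plugged-in DGU leaves finitely many possibilities for the 27 unknown parameters.

The wheel on $N\ge4$ nodes is nearly sparse and has $2N-2$ edges. So the bound in Theorem 1 is sharp for every $N\ge4$.

### A reconstruction by hand

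Suppose that the observer finds

$$
W=27-\frac s{24}\left(\frac{294}{s+1}+\frac{169}{s+2}+\frac{588}{s+3}-\frac{882}{s+5}+\frac{1521}{s+6}-\frac{1690}{s+8}\right).
$$

The weights are proportional to the numerators. The minimal balanced sets are $\{-1,-3,-5\}$ and $\{-2,-6,-8\}$. Step A gives

$$
\frac1{\hat H_1}=\frac1{196}\Big(2s+\frac{15}s+14+\frac3{s+2}\Big),\qquad
\frac1{\hat H_2}=\frac1{169}\Big(s+\frac{32}s+13+\frac5{s+3}\Big).
$$

So the observer has two neighbors, both leaves. Steps B and C return the conductances 14 and 13, and the models $(C,b,c,p)=(2,15,3,2)$ and $(1,32,5,3)$.

## 5 Conclusions

A PnP protocol that exchanges no models does not by itself keep them private. With resistive lines, current loads, generic parameters and exact data, one DGU determines a radial mG uniquely. It determines a nearly sparse mG up to finitely many candidates of the same size.

These results are structural. They do not cover nongeneric mGs, such as those with identical DGUs, and they give no bound on sensitivity to noise. Algorithm 1 searches over subsets of poles and is not claimed to be efficient. It remains open when the candidate is unique for meshed mGs, and which graphs are identifiable from one prescribed DGU.

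## Appendix A How a dense mesh can leave every DGU model ambiguous

Theorem 1 does not say whether the ambiguity in a dense mG affects the DGUs or only the lines. For complete graphs it affects every DGU.

**Proposition 6.** Let $G$ be complete, with $N\ge5$ and $\theta$ generic. For each $j\ne0$ there is a smooth curve through $\theta$ along which $W$ is constant and $F_j$ is not.

*Proof.* Put $u_i=1-h_i$. The edge functions in (5) span the same space as the products $u_iu_k$. Let $\nu$ be its generic dimension.

To bound $\nu$, keep only the lines at the observer. Then each $u_k$ has its own three poles, which are the roots of a generic cubic. At these poles $u_k^2$ has double poles, while the functions $u_iu_k$, $i<k$, have simple poles with residues of rank $\min(k-1,3)$. Summing over $k$ gives $\nu\ge4n-6>2n$.

The kernel of $dW$ has dimension at least $|\mathcal E|-2n$. Its vectors that change only conductances form a subspace of the smaller dimension $|\mathcal E|-\nu$. So some kernel vector changes some $F_j$. This is a generic rank condition, so by symmetry it holds for every $j$. The kernel is the tangent space of the manifold in Proposition 2, which gives the curve. ∎

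## Appendix B Proof of Lemma 1

Write $f$ for $\hat f$. Independence forces $m\ge2$.

We first show that the quotients in the lemma span $\Pi_{m-2}$. Let $\ell$ be a linear functional on $\Pi_{m-2}$ that annihilates them, and extend it to $\Pi_{m-1}$. With $\ell$ acting on the variable $s$, define

$$
w(\lambda)=\ell\!\left(\frac{f(s)-f(\lambda)}{s-\lambda}\right),
$$

a polynomial vector of degree at most $m-1$. By Newton's interpolation formula, each quotient equals $\det[f(\lambda_1),f(\lambda_2),f[\lambda_1,\lambda_2,s]]$, where the last column is a divided difference. Applying $\ell$ gives

$$
\det[f(\lambda_1),f(\lambda_2),w(\lambda_1)-w(\lambda_2)]=0. \tag{12}
$$

So the lines $w(\lambda)+\mathbb Rf(\lambda)$ are pairwise coplanar.

Choose $\mu_1,\mu_2,\mu_3$ such that the vectors $f(\mu_i)$ are independent. The three corresponding lines meet pairwise and do not lie in one plane, so they share a point $w_0$. By (12), $f(\lambda)\times(w(\lambda)-w_0)$ is orthogonal to every $f(\mu_i)$, and hence is zero.

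Since the entries of $f$ are coprime, $w-w_0$ is a polynomial multiple of $f$. Its degree is less than $m$, so $w$ is constant. For an entry $f_k$ of degree $m$, the coefficients of $\lambda^{m-1},\dots,\lambda$ in $(f_k(s)-f_k(\lambda))/(s-\lambda)$ have degrees $0,\dots,m-2$ in $s$. The functional $\ell$ annihilates them all, so $\ell=0$ on $\Pi_{m-2}$.

It remains to show that $\sum_kf_k\Pi_{m-2}=\Pi_{2m-2}$. Choose a basis $A,B,E$ of the span of the $f_k$, with $\deg A=m$ and $B$ coprime to $A$. The sum $A\Pi_{m-2}+B\Pi_{m-2}$ is direct, so it has codimension one in $\Pi_{2m-2}$. We show that it does not contain $E\Pi_{m-2}$.

Suppose that it does, and write $E=Au+Bv$ with $u,v\in\Pi_{m-2}$. If $j=\deg v\ge1$, then also $s^{m-1-j}E=Au'+Bv'$ with $u',v'\in\Pi_{m-2}$. So $A$ divides $s^{m-1-j}v-v'$, which has degree $m-1$. This is impossible. Hence $v$ is constant, and by degrees so is $u$. This contradicts the independence of $A,B,E$. ∎
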